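\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Att}{\ensuremath{\mathcal A}}
\newcommand{\Def}{\ensuremath{\mathcal D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gain}{\operatorname{gain}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Facing $k$ Sequential Attacks on Alarmed Targets:\\ an $n^{2k}$ Algorithm for Fixed $k\ge2$, a Nearly Matching SETH Lower Bound, and PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the patrolling game of De Nittis and Gatti. A \emph{Defender} moves one patroller on an undirected graph with $n$ vertices and unitary edges, every target has a perfect alarm, and an \emph{Attacker} who watches the patroller launches up to $k$ attacks at times of her choice. The game was known to be $\mathsf{NP}$-hard, and its equilibrium path to be computable in time $n^{O(k^2)}$ for fixed $k$. For $k\ge2$, we compute optimal strategies for all subgames with $2^{O(k)}n^{2k}$ operations. We then show that, under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be lowered below $2k-O(k^{3/4})$ for any sufficiently large fixed $k$. Thus, under SETH, the optimal exponent is $(2-o(1))k$: each attack costs one factor $n$ for its place and another for its time. We also prove that the game is $\mathsf{PSPACE}$-complete when $k$ is part of the input and written in unary. Both hardness results hold for deciding whether all targets can be protected.
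\end{abstract}

\section{Introduction}
This paper determines how hard it is to defend alarmed targets with a single patroller against several attacks. The \emph{Defender} moves along a graph and learns of each attack as soon as it starts. She stops it by reaching the target within a given time. The \emph{Attacker} sees every move and spends her $k$ resources together or one after another. The model is due to De Nittis and Gatti~\cite{DG}.

\subsection{Motivating Scenario}
Suppose that a guard is driving towards a first alarm and an accomplice of the intruder must decide when to strike elsewhere. An early strike starts the second countdown sooner. A late one lets the guard commit to a road that is bad for visiting both places. Neither choice is always better, so a planner seems to need the age of every ongoing attack as well as its location. We show that, under SETH and in the worst case, the cost of this extra bookkeeping is essentially unavoidable.

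\subsection{Original Contributions}
Let $n$ be the number of vertices. All results concern undirected graphs with unitary edges.
\begin{itemize}
\item For $k\ge2$, optimal strategies for all subgames can be computed with $2^{O(k)}n^{2k}$ operations, whatever the penetration times (Theorem~\ref{thm:alg}). The exponent in~\cite{DG} is quadratic in $k$.
\item With $k$ in unary, the game is $\mathsf{PSPACE}$-complete (Theorem~\ref{thm:pspace}).
\item Under SETH, for an absolute constant $\gamma$ and every sufficiently large fixed $k$, the game cannot be solved in time $O(n^{2k-\gamma k^{3/4}})$ (Theorem~\ref{thm:seth}).
\end{itemize}
The hardness results separate loss $0$ from loss at least $1$, so they also apply to any multiplicative approximation of the loss.

The third result is the main one. The targets chosen by the Attacker carry only $k\log_2 n$ bits, so almost as many bits must be stored in her launch times. Reading them back is difficult, since a deadline can only certify that an attack started \emph{late enough}. We build a graph in which the launch times and the lateness of the patroller satisfy a linear relation. Through this relation, lower bounds on all stored numbers but one give an upper bound on the remaining one.

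\subsection{Structure of the Paper}
Sections~\ref{sec:art} and~\ref{sec:back} review earlier work, and Section~\ref{sec:model} defines the game. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:pspace} proves $\mathsf{PSPACE}$-completeness, with tools that Section~\ref{sec:seth} reuses to bound the exponent. Section~\ref{sec:end} lists open questions, and the appendix collects the notation.

\section{State of the Art}\label{sec:art}
\subsection{Patrolling Security Games}
Basilico, De Nittis and Gatti~\cite{BDG} study a patroller who responds to a single attack signalled by a spatially uncertain alarm. Sless, Agmon and Kraus~\cite{SAK} study coordinated attacks in restricted environments. Sequential attacks on an arbitrary alarmed graph were introduced in~\cite{DG}. We know of no later improvement of the complexity bounds given there.

\subsection{Related Works}
\paragraph{Periodic routing.} An Attacker with unlimited resources can strike each target whenever the patroller leaves it, so full protection becomes a periodic routing problem. Such problems are $\mathsf{PSPACE}$-complete, by Ho and Ouaknine~\cite{HO} for general travel times and by Fotakis et al.~\cite{Pin} for unit travel times and binary deadlines. Those results concern infinite schedules. In our hard instances there are no more attacks than targets.

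\paragraph{Adversaries with a budget.} F\"uchsle et al.~\cite{FMNR} and Depian et al.~\cite{Dep} prove $\mathsf{PSPACE}$-hardness for games in which an adversary delays arcs of a temporal graph. In~\cite{Dep}, escape routes force the adversary to record the traveller's choices. Our dialogues use the same device.

\paragraph{Fine-grained complexity.} Splitting the variables of a formula into blocks to obtain a lower bound near $n^k$ follows P\u{a}tra\c{s}cu and Williams~\cite{PW}. Brandt, Pettie and Uitto~\cite{BPU} prove such a bound for Cops and Robbers. Narrowing a disagreement down to one checkable claim is the principle of refereed games~\cite{FK}.

\section{Background}\label{sec:back}
\subsection{Previous Results}
For $k=2$, the algorithm of~\cite{DG} finds the equilibrium path in time $O(n^5)$. For general $k$, it solves about $n^{k^2}$ subproblems. The same paper shows that responding to simultaneous attacks is $\mathsf{NP}$-hard.

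We use the $\mathsf{PSPACE}$-completeness of quantified CNF formulas~\cite{SM}. Of SETH~\cite{IP} we use only this consequence: for no $\epsilon>0$ can satisfiability of CNF formulas with $v$ variables and $M$ clauses be decided in time $2^{(1-\epsilon)v}\operatorname{poly}(v,M)$.

\subsection{New Challenge}
The following table compares the known bounds with ours.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & \cite{DG} & This paper\\\hline
Time, $k=2$ & $O(n^5)$ & $O(n^4)$\\
Time, fixed $k\ge2$ & $n^{O(k^2)}$ & $O(n^{2k})$\\
Lower bound, large fixed $k$ (SETH) & none & $n^{2k-O(k^{3/4})}$\\
$k$ in the input, in unary & $\mathsf{NP}$-hard & $\mathsf{PSPACE}$-complete\\\hline
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:model}
\subsection{Patrolling Setting}
The environment is a connected undirected graph $G=(V,E)$ with $n$ vertices, and crossing an edge takes one turn. Each target $t\in T\subseteq V$ has a rational value $\pi(t)\in(0,1]$ and a penetration time $d(t)\in\mathbb N^+$. The Attacker \Att{} has $k$ resources, and the Defender \Def{} knows $k$.

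\subsection{Game Mechanism}
First, \Def{} places the patroller. In each turn, \Att{} launches any number of attacks, spending one resource on each, and then \Def{} stays or moves to a neighbour. All actions are observed. An attack launched on $t$ at turn $\tau$ is \emph{caught} if the patroller is on $t$ at the start of one of the turns $\tau,\dots,\tau+d(t)$. The \emph{loss} is the total value of the targets that suffer an uncaught attack. \Def{} minimizes it and \Att{} maximizes it.

\begin{definition}[Sequential-Attack problem (SEQ)]\leavevmode
\begin{itemize}
\item INSTANCE: a game as above, with $k$ in unary, and a rational threshold;
\item QUESTION: can \Def{} guarantee that the loss is at most the threshold?
\end{itemize}
SEQ$_0$ is the special case in which all values are $1$ and the threshold is $0$.
\end{definition}

\section{Facing a Fixed Number of Attacks}\label{sec:alg}
\begin{theorem}\label{thm:alg}
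For $k\ge2$, the value of the game and optimal strategies for all subgames can be computed with $2^{O(k)}n^{2k}$ arithmetic and table operations. Moreover, SEQ is in $\mathsf{PSPACE}$.
\end{theorem}

A \emph{configuration} $(v,\rho,c)$ consists of the position $v$, the number $c$ of unspent resources, and a vector $\rho$ indexed by $T$. We set $\rho(t)=0$ if $t$ is lost. Otherwise, $\rho(t)$ is the number of moves left to catch the oldest pending attack on $t$, or $\infty$ if there is none. At most $k-c$ entries are finite. An attack on $t\ne v$ replaces $\rho(t)$ by $\min\{\rho(t),d(t)\}$, giving a vector $\rho^t$. A move to $v'$ resets a positive entry $\rho(v')$ to $\infty$ and decreases the other finite positive entries by one, giving $\rho[v']$.

The optimal total loss $W$ satisfies
\begin{equation}\label{eq:dp}
W(v,\rho,c)=\max\Big\{W_{\rm wait},\ \max_{t\in T\setminus\{v\}}W(v,\rho^t,c-1)\Big\},
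\end{equation}
where the second term is absent if $c=0$. If an attack is pending, $W_{\rm wait}$ is the minimum of $W(v',\rho[v'],c)$ over all $v'$ equal or adjacent to $v$. If none is pending, $W_{\rm wait}$ is the value already lost. Indeed, in that case \Def{} holds the loss to the right-hand side by standing still, and \Att{} attains it by attacking at once or never. The pair formed by $c$ and the sum of the finite entries decreases lexicographically in~\eqref{eq:dp}. By induction, every subgame has a value and~\eqref{eq:dp} gives optimal pure strategies.

\begin{lemma}\label{lem:cap}
Let $\Delta=2k(n+1)$. Truncating all penetration times and all finite entries of $\rho$ at $\Delta$ does not change $W(v,\rho,c)$.
\end{lemma}
\begin{proof}
Truncation cannot help \Def. For the converse, she plays the truncated game while simulating a virtual play of the original one, in which she follows an optimal strategy. She copies real attacks into the virtual play and virtual moves into the real one. An \emph{event} is the launch, capture or completion of a virtual attack, so there are at most $2k$ events.

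After each real move, if a virtual attack is pending, she works out how the virtual play would continue if \Att{} waited. She advances it to the last turn before the next event at which the patroller is on her current vertex. Hence, while an attack is pending, real moves never reach the same vertex twice without an event in between. Consecutive events are then at most $n+1$ real moves apart.

Skipped turns contain no event. So an attack caught in the virtual play is caught in the real one after no more moves, and after at most $\Delta$ moves. The real loss is thus at most the virtual loss, which is at most $W(v,\rho,c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Truncate as in Lemma~\ref{lem:cap} and compute all distances in time $O(n^3)$. Configurations with $c=0$ are not stored. Each is evaluated on demand in time $2^{O(k)}$ by the subset dynamic program of~\cite{HK,BDG}. For each set $S$ of pending targets and each $t\in S$, that program finds the earliest completion time of a route that visits all of $S$ in time and ends at $t$.

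Since $\Delta+1\le5kn$, the number of configurations with $c\ge1$ is at most
\[
kn\sum_{i<k}\frac{(5kn^2)^i}{i!}\le k\,e^{5k}\,n^{2k-1}.
\]
Each needs $O(n)$ terms of~\eqref{eq:dp}, which gives the time bound. The value of the game is $\min_vW(v,(\infty,\dots,\infty),k)$. By Lemma~\ref{lem:cap} and~\eqref{eq:dp}, the table yields an optimal action in any configuration of the original game with $2^{O(k)}n$ operations.

In the truncated game, $c(\Delta+1)$ plus the sum of the finite entries decreases at each recursive call. A depth-first evaluation of~\eqref{eq:dp} therefore has depth at most $k(\Delta+1)$ and uses polynomial space.
\end{proof}

\section{Facing an Arbitrary Number of Attacks}\label{sec:pspace}
\begin{theorem}\label{thm:pspace}
SEQ is $\mathsf{PSPACE}$-complete. It is $\mathsf{PSPACE}$-hard already for SEQ$_0$ with $k\le|T|$.
\end{theorem}
A reduction must allow \Def{} to start anywhere and \Att{} to strike anything at any time. We first confine the interaction to one trip of the patroller, and then make the players take turns during that trip.

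\subsection{Races}
\begin{definition}[Blueprint]
A blueprint has integer parameters $K\ge2$, $B\ge0$ and $\Lambda>w\ge1$, and the following parts.
\begin{itemize}
\item A connected graph $Q$ with a root $h$. The \emph{depth} of a vertex is its distance from $h$ in $Q$. There is exactly one vertex at each depth $0,\dots,w$, and these form the \emph{stem}. Some vertices of depth $\Lambda$, pairwise at distance at least $w$, are \emph{exits}.
\item $K$ nonempty \emph{groups} of \emph{segments}. Segments are disjoint paths outside $Q$, each of length at most $2B$ and containing at least one target. One group is the \emph{reference group}.
\item \emph{Links}, each with a \emph{saving} in $\{1,\dots,w\}$. A link joins ends of two segments of different groups, or joins an exit to a one-vertex segment. No such pair has two links.
\item An integer \emph{offset} $\delta(t)\in[0,\Lambda-4KB]$ for each target on a segment, with $\delta(t)\le w-4KB$ in the reference group.
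\end{itemize}
\end{definition}

Put $U=3\Lambda$, $L=3U$ and $F=\Lambda+L+(2K-1)U$. To obtain a game, add a \emph{hub} and one \emph{centre} per group, and insert new paths as follows:
\begin{itemize}
\item length $L$ from each exit to the hub;
\item length $U-w$ from the hub to each centre (a \emph{spoke});
\item length $w$ from each centre to one end of each segment of its group;
\item for a link of saving $s$, length $2U-s$, or $L+U-s$ if it starts at an exit.
\end{itemize}
Set $d(t)=F-\delta(t)$ on the segments. The only other target is $h$, with $d(h)=4(K+2)F$. All values are $1$, and $k=K+1$.

A \emph{hop} goes between targets of different groups, with \emph{nominal length} $2U$, or from an exit to a target on a segment, with nominal length $L+U$. If a link joins the corresponding segments, or the exit and the segment, the hop is \emph{linked}. Its \emph{direct route} then uses only that link and those segments.

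\begin{lemma}\label{lem:dist}
The distance across a hop is at most its nominal length plus $4B$, and at most its nominal length if its segments are single vertices. Any path shorter than the nominal length is the direct route of a linked hop.
\end{lemma}
\begin{proof}
For the upper bounds, go through the hub. A path of length below $2U$ between different groups uses either two spokes and no link, or one link and no spoke, because $U\ge3w$. With two spokes it also pays $2w$ between centres and segments, for a total of at least $2U$. With a link other than the hop's own, it pays $2w$ to change segment, which cancels the saving.

A path from an exit that last leaves $Q$ towards the hub has length at least $L+U$. If it leaves by a link other than the hop's own, it pays at least $w$ to change exit or segment.
\end{proof}

A \emph{race} starts at time $0$ with the patroller on $h$ and no pending attack. \Att{} has $K$ resources, to be used on segments. The \emph{lag} of the patroller is the current time minus her depth, and it never decreases. The race ends when she first stands on an exit $f$, after the action of \Att{} in that turn. Let $\sigma$ be the final lag.

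The race is \emph{full} if exactly one attack has been launched in each group. For an ordering $t_1,\dots,t_K$ of the attacked targets, let
\[
\gain=L+(2K-1)U-\dist(f,t_1)-\sum_{i<K}\dist(t_i,t_{i+1}).
\]
By Lemma~\ref{lem:dist}, $-4KB\le\gain\le Kw$. If $t_K$ was attacked at time $\tau$, the tour reaches it in time exactly when
\begin{equation}\label{eq:win}
\gain\ \ge\ \sigma+\delta(t_K)-\tau .
\end{equation}
We say that \Def{} \emph{wins} a full race if~\eqref{eq:win} holds for some ordering.

\begin{lemma}\label{lem:race}
\emph{(i)} Suppose that \Att{} has a race strategy that attacks at time $0$ and under which every race that ends is full and not won by \Def. Then the value of the game is at least $1$.

\emph{(ii)} Suppose that \Def{} has a race strategy that runs down the stem without pausing, always ends the race with $\sigma\le\Lambda$, and wins every full race. Then the value is $0$.
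\end{lemma}
\begin{proof}
(i) \Att{} attacks $h$ and starts the race when the patroller is there. If the patroller never comes, or never reaches an exit afterwards, a target is lost. Otherwise, order the attacked targets by first visit. By~\eqref{eq:win}, they cannot all be reached in time.

(ii) Fix a path $\Pi$ that goes from the hub to an exit and then to $h$ along a shortest path of $Q$. \Def{} starts at the hub. An attack on a segment starts an \emph{alert}, unless one is in progress. The alert ends when she is at the hub and no attack on a segment is pending. Outside alerts she advances along $\Pi$ if $h$ is under attack, and otherwise stands still.

The \emph{routine} is to go to the hub and serve the attacks on segments in order of launch. Each takes a round trip to a target at distance at most $U+2B$. Every target on a segment has $d(t)\ge d_0:=L+(2K-1)U+4KB$.

If an alert starts at the hub, the routine serves all attacks within $(2K+1)(U+2B)\le d_0$ turns. If it starts elsewhere, $h$ has been attacked, so the alert contains at most $K$ attacks on segments. If it starts between the hub and the exit, the routine needs at most $L+(2K-1)(U+2B)\le d_0$ turns.

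Suppose then that the alert starts in $Q$ at depth $y$, and call this time $0$. If $y\le w$, she waits $y$ turns and then continues with her race strategy, which would be at the same vertex at that time. If $y>w$, she follows $\Pi$ back to its exit. In both cases she reaches an exit at a time $\Lambda+\sigma\le2\Lambda$, with $\sigma=-y$ in the second case. In any order of service, even through the hub, the first $K-1$ attacks are served by time
\[
2\Lambda+L+(2K-3)(U+2B)\le d_0-4\Lambda .
\]
Only a $K$-th attack needs attention, and there are three cases.
\begin{itemize}
\item It has not been launched when she is at the exit. The routine then serves it within $L+(2K-1)(U+2B)\le d_0$ turns of its launch.
\item All $K$ have been launched, two of them in one group. She serves these two last. They are at distance at most $2w+4B\le3\Lambda$.
\item There is one attack per group. If $y\le w$, she has won the race. If $y>w$, she serves the reference group last, and~\eqref{eq:win} holds since $\gain\ge-4KB\ge\delta(t_K)-w$.
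\end{itemize}
She then returns to the hub. There are at most $K+1$ alerts, each lasting at most $2\Lambda+L+2(K+1)(U+2B)\le3F$ turns, and $\Pi$ has length at most $F$. Hence every attack on $h$ is also caught.
\end{proof}

\subsection{Dialogues}\label{sec:dialogue}
A \emph{dialogue} has rounds $r=1,\dots,R$. In round $r$, \Def{} names a \emph{symbol} $a$ and \Att{} gives an \emph{answer} from a set $T_r$. The answers in a nonempty subset $T_r(a)$ are \emph{admissible}. Each symbol has a nonnegative integer \emph{delay}, which is zero unless stated otherwise. Every round has a symbol of delay zero.

Let $Q_0$ be a graph with root $h$, a stem, and some \emph{gates}, all of the same depth $\varphi_*\ge w$. The symbols of round $1$ are the gates. Put
\[
\ell=(K+2)w,\qquad \theta_r=\varphi_*+(3r-2)\ell,\qquad \Lambda=\theta_R+2\ell .
\]
We extend $Q_0$ to $Q$. Each round $r\ge2$ gets a new start vertex, and the gates are the start vertices of round $1$. For each symbol $a$ of round $r$, add:
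\begin{itemize}
\item a \emph{branch} of length $2\ell$ from the start vertex (gate $a$, if $r=1$) to a new \emph{checkpoint};
\item if $r<R$, a path from the checkpoint to the next start vertex, of length $\ell$ plus the delay of $a$;
\item a path from the checkpoint to a new exit $f_{r,a}$ of depth $\Lambda$.
\end{itemize}
In round $r$, start vertices have depth $\theta_r-\ell$ and checkpoints have depth $\theta_r+\ell$.

The set $T_r$ becomes a group of one-vertex segments with offset $\theta_r+w$. The exit $f_{r,a}$ has a link of saving $w$ to each answer in $T_r\setminus T_r(a)$. A \emph{conflict} is a link of saving $w$ between two segments outside the reference group.

\begin{lemma}\label{lem:commit}
Suppose that a race ends at $f_{r^*,a}$ with $\sigma<\ell$. Then the patroller is on a branch of round $r$ at time $\theta_r$ if and only if $r\le r^*$. If $a_r$ is the symbol of that branch, then $a_{r^*}=a$. Moreover, $\sigma$ is at least her lag at her last visit to gate $a_1$ plus the delays of $a_1,\dots,a_{r^*-1}$.
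\end{lemma}
\begin{proof}
For $r\le r^*$ she must visit a start vertex of round $r$. Her last such visit precedes $\theta_r$, since otherwise her lag is at least $\ell$. She cannot reach a checkpoint of that round by time $\theta_r$, so she is then on a branch, and she leaves it through its checkpoint. Returning from the start of round $r+1$ to a checkpoint of round $r$ would also give lag at least $\ell$. Hence $a_{r^*}=a$ and she never enters a later round. For $r<r^*$, crossing round $r$ raises her lag by at least the delay of $a_r$.
\end{proof}

We say that \Def{} \emph{follows the dialogue} if she behaves as follows after reaching a gate. She walks without pausing along the branch of her symbol $a$. At its checkpoint she continues to the next round if $r<R$ and an answer in $T_r(a)$ has been attacked. Otherwise she walks to $f_{r,a}$.

\begin{lemma}\label{lem:follow}
Suppose that \Def{} follows the dialogue and that $\sigma+\delta(t)+4KB\le w$ for every reference target $t$. She wins a full race if two attacked segments conflict, or if she leaves a checkpoint without having seen an admissible answer.
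\end{lemma}
\begin{proof}
A conflict, or an inadmissible answer in the round at which she exits, gives a link of saving $w$. Take an ordering that uses this link and ends in the reference group. Then $\gain\ge w-4KB$, and~\eqref{eq:win} holds. In the remaining case, the answer of that round $r$ was attacked after time $\theta_r+\ell$. With this answer last, the right-hand side of~\eqref{eq:win} is below $\sigma+w-\ell\le-4KB$.
\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Membership is part of Theorem~\ref{thm:alg}. Let $\Phi=\forall\alpha_1\exists\beta_1\cdots\forall\alpha_p\exists\beta_p\,\Psi$, with $\Psi$ in CNF. We build a game of value $0$ if and only if $\Phi$ is false. This suffices because $\mathsf{PSPACE}$ is closed under complement.

\emph{Mapping.} Take $B=0$ and $w=1$, and let $Q_0$ be one edge from $h$ to a gate. The reference group is one target of offset $1$, and the other groups are the sets $T_r$. Round $1$ has a single answer. Next comes one round for each $i$. Its symbols are the values of $\alpha_i$ and its answers are the values of $(\alpha_i,\beta_i)$, admissible when they agree with the symbol. In the last round the symbols are the clauses and the answers are the literals, admissible when they occur in the clause. A literal conflicts with each earlier answer that falsifies it. The game has polynomial size, and $k=K+1\le|T|$.

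\emph{If.} Let $\Phi$ be false. \Def{} follows the dialogue with lag $0$, chooses the $\alpha_i$ so as to falsify $\Psi$, and names a false clause. If she sees an admissible answer in every round, the last one creates a conflict. Lemmas~\ref{lem:follow} and~\ref{lem:race}(ii) give value $0$.

\emph{Only if.} Let $\Phi$ be true. \Att{} attacks the reference target at time $0$. At time $\theta_r$ she takes the symbol of the round-$r$ branch holding the patroller, or any symbol if there is no such branch. She attacks an admissible answer given by a strategy that satisfies $\Psi$, ending with a true literal. The right-hand side of~\eqref{eq:win} is $\sigma+1$ for every ordering. If $\sigma\ge\ell$, it exceeds $Kw$. If $\sigma<\ell$, there is no conflict and, by Lemma~\ref{lem:commit}, no attacked target is linked to the exit. Thus $\gain\le0$, and Lemma~\ref{lem:race}(i) applies.
\end{proof}

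\section{A Nearly Matching Lower Bound on the Exponent}\label{sec:seth}
\begin{theorem}\label{thm:seth}
There is a constant $\gamma$ such that, under SETH, for every sufficiently large fixed $k$, SEQ$_0$ with $k$ resources cannot be decided in time $O(n^{2k-\gamma k^{3/4}})$.
\end{theorem}

Fix $m\ge1$. Constants hidden in $O_m(\cdot)$ may depend on $m$. Let $\Psi$ be a CNF formula with $M$ clauses and, after padding, $2m\nu$ variables. Put $N=2^\nu$. We build a game of value $0$ if and only if $\Psi$ is unsatisfiable. In it, $m$ attacks store $2\nu$ bits each, and $O(m^{3/4})$ further attacks verify them.

The number $K$ of groups will not depend on $\Psi$. Set
\begin{gather*}
B=2^{m+1}N,\qquad P=2^{m+2}B,\qquad Z=2^{m+2}P,\\
u=8KZ,\qquad w=(m+6)u,\qquad \Gamma=(m+5)u-(2m+1)B .
\end{gather*}

\subsection{Storing Bits in Launch Times}
The graph $Q_0$ consists of the stem, from $h$ to a vertex $e_1$, followed by $m$ \emph{stages}. Put $\varphi_0=0$, $\varphi_j=w+4(j-1)(P-1)$ for $1\le j\le m+1$, and $\varphi_*=\varphi_{m+1}$. Stage $j$ has three parts.
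\begin{itemize}
\item A \emph{lane} $e_j=v_0,v_1,v_2,\dots$ of length $\varphi_*-\varphi_j$, ending at a gate $g_j$.
\item A \emph{side road} of the same length from $e_j$ to a gate $g'_j$.
\item A subdivided complete binary tree with leaves $v_0,v_2,\dots,v_{2P-2}$, in this order, and root $e_{j+1}$. Suppose that a node of height $i$ has leftmost leaf $v_{2a}$ and its parent has leftmost leaf $v_{2a'}$. The path between them has length $4\cdot2^i-(a-a')$. Note that $a-a'\in\{0,2^i\}$.
\end{itemize}
The last gate is $g_{m+1}=e_{m+1}$. The subscript of a gate is its \emph{index}.

\begin{lemma}\label{lem:stage}
In stage $j$, the distance from the leaf $v_{2p}$ to $e_{j+1}$ is $4(P-1)-p$. The lane is the only shortest path from $e_j$ to $g_j$.
\end{lemma}
\begin{proof}
Give $v_\xi$ the potential $\xi/2$, and give a tree node as above the potential $a+4(2^i-1)$. No lane edge or tree path changes the potential by more than its length, and every upward tree path raises it by exactly its length. This proves the first claim. For the second, use the potentials $\xi$ and $2a$. Forward lane edges raise the potential by one. A tree path changes it by at most $2\cdot2^i$ but has length at least $3\cdot2^i$.
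\end{proof}

Consecutive stages meet in a cut vertex of $Q_0$. Therefore $e_j$ has depth $\varphi_j$ and every gate has depth $\varphi_*$. Walking $2p$ steps along the lane and then climbing the tree raises the lag by exactly $p$.

\subsection{Reading an Attack}
Besides the answer groups, the blueprint has groups $H_{-2},\dots,H_{m+2}$. A \emph{long} segment has positions $-B,\dots,B$ from left to right.
\begin{itemize}
\item Each of $H_{-2},H_{-1},H_{m+1},H_{m+2}$ is one vertex, of offset $w$.
\item The reference group $H_0$ is one long segment. Its only target is a \emph{data target} at position $0$.
\item For $1\le j\le m$, $H_j$ has two long segments. All vertices of the first are data targets. The only target of the second is the \emph{joker}, at position $0$, of offset $\varphi_j+w+Z$.
\end{itemize}
Data targets in $H_j$ have offset $\varphi_j+\Gamma-Z$. All offsets meet the requirements of a blueprint. For $-2\le j\le m+1$, a link of saving $u$ joins the right end of each segment of $H_j$ to the left end of each segment of $H_{j+1}$.

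A \emph{coordinate} is a pair $(j,\pm)$ with $0\le j\le m$. An answer of the last round is a \emph{verdict}, and it may \emph{probe} one coordinate through links of saving $u$. To probe $(j,+)$, it is linked to $H_{m+2}$ and to the right ends in $H_{j-1}$. To probe $(j,-)$, it is linked to $H_{-2}$ and to the left ends in $H_{j+1}$. All remaining links will be conflicts or links from exits.

\begin{lemma}\label{lem:probe}
\Def{} wins a full race if the following holds.
\begin{itemize}
\item[$(*)$] The attacked verdict probes $(j,\pm)$, the attack in $H_j$ was launched at time $\varphi_j+\lambda$ on the data target at position $z$, and $Z+\lambda\pm z\ge\sigma$.
\end{itemize}
Conversely, suppose that no two attacked segments conflict and that none is linked to the exit reached. Suppose also that attacks on data targets in $H_i$ are launched by time $\varphi_i+Z$, and attacks on any other target $t$ by time $\delta(t)-w$. Then she wins only if $(*)$ holds.
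\end{lemma}
\begin{proof}
Let the verdict probe $(j,+)$. Visit the other answers first, and then the attacked targets of
\begin{equation}\label{eq:order}
H_{-2},\dots,H_{j-1},\ \text{the verdict},\ H_{m+2},\dots,H_j .
\end{equation}
Since $u>4B$, Lemma~\ref{lem:dist} shows that the direct routes of these $m+5$ hops are shortest paths. They cross $m$ long segments from end to end and take $B-z$ steps in the last one. Together they gain $(m+5)u-2mB-(B-z)=\Gamma+z$. The earlier hops involve only one-vertex segments and lose nothing. For $(j,-)$, the mirror order gains $\Gamma-z$. The right-hand side of~\eqref{eq:win} is $\sigma+\Gamma-Z-\lambda$, so $(*)$ suffices.

For the converse, consider the links among attacked segments. They form a path through $H_{-2},\dots,H_{m+2}$, together with two links to the verdict if it probes. An ordering uses at most $m+5$ of them, so $\gain<w$. Hence a winning ordering ends at a data target, and it has $\gain\ge\Gamma-2Z>(m+4)u$.

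It therefore uses $m+5$ links. So the verdict probes some coordinate, say $(j,+)$, and the links used form a Hamiltonian path of this graph on $m+6$ vertices. The last target of the ordering is an end of that path. The graph is the cycle formed by $H_{j-1},\dots,H_{m+2}$ and the verdict, with a nontrivial tail from $H_{j-1}$ to $H_{-2}$. Its two Hamiltonian paths join $H_{-2}$ to the verdict and to $H_j$, respectively. Of these ends, only $H_j$ can hold a data target. Thus the ordering ends with~\eqref{eq:order}, its gain is at most $\Gamma+z$, and $(*)$ follows. The case $(j,-)$ is symmetric.
\end{proof}

\subsection{The Audit}
Give the coordinate $\iota=(i,\pm)$ the weight $\omega_\iota=\omega_i$, where $\omega_0=1$ and $\omega_i=2^{i-1}$ for $i\ge1$. For $j\ge1$, the coordinates with $i<j$ have total weight $2^j$. Partition the coordinates into $O(\sqrt m)$ nonempty \emph{rows} of size $O(\sqrt m)$.

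Split the variables into $2m$ blocks of size $\nu$, one for each coordinate with $i\ge1$. A nonnegative integer \emph{assigns} to a block its binary digits in places $m+1,\dots,m+\nu$, where place $0$ is the least significant.

Let $q=\lceil m^{1/4}\rceil$, and let $b$ be the least power of two with $b^q\ge2^{m+2}Z$. Then $b=O_m(N^{1/q})$. A \emph{number} is an integer in $[0,b^q)$, named as $q$ digits in base $b$. The dialogue begins with the following \emph{audit}.
\begin{enumerate}
\item \Def{} names a gate, of index $j$. The coordinates $(i,\pm)$ with $i<j$ are \emph{active}.
\item \Def{} names a clause $C$, and a number $S_I$ for each row $I$.
\item \Att{} names a row $J$.
\item \Def{} names a number $x_\iota$ for each $\iota\in J$. The list is padded to the largest row size.
\item \Att{} \emph{challenges} an active coordinate of $J$ or, only if $j\le m$, \emph{objects}.
\item \Def{} names a number $X$. The digit $a$ in place $i$ has delay $ab^i$, so these delays sum to $X$.
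\item \Def{} \emph{confirms} or \emph{withdraws}.
\end{enumerate}
The audit is \emph{valid} if she confirms and:
\begin{itemize}
\item[(V1)] $\sum_IS_I>2^j(Z-1)$;
\item[(V2)] $S_J=\sum\omega_\iota x_\iota$, summed over the active $\iota\in J$;
\item[(V3)] if $j=m+1$, the values that the $x_\iota$ assign to their blocks satisfy no literal of $C$;
\item[(V4)] $X=x_\iota$ after a challenge of $\iota$, and $X=Z+P$ after an objection.
\end{itemize}
The audit determines the links between the verdict and the groups $H_i$:
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Audit & Probe & Conflict with\\\hline
invalid & none & none\\
valid, challenge of $\iota$ & $\iota$ & none\\
valid, objection at $g_j$ & $(j,+)$ & the joker segment of $H_j$\\
valid, objection at $g_j'$ & none & the data segment of $H_j$\\\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:size}
The audit extends to a dialogue with $R=O(m^{3/4})$ rounds in which the sequences of admissible, pairwise nonconflicting answers correspond exactly to the possible audits. Each such sequence ends in a verdict with the links in the table. The resulting game has size $O_m(M^4N^{1+4/q})$.
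\end{lemma}
\begin{proof}
Each digit, and each other item named, takes one round. In a round of \Def, the only admissible answer repeats her symbol. In a round of \Att, there is one symbol and every answer is admissible. The restrictions in step 5 are conflicts with the answers of steps 1 and 3. They always leave \Att{} an option.

A deterministic automaton, whose transitions may depend on the step number, evaluates the audit by reading its items in a fixed order. It first stores the gate, $C$, $J$ and the choices of steps 5 and 7. It then makes four passes over all digits, in order of increasing place. Conditions (V1), (V2) and (V4) are linear, with coefficients of size $O_m(1)$ and constant terms determined by the stored items. Each is checked by addition with carries, using an accumulator of size $O_m(b)$. Condition (V3) is checked digit by digit, since $b$ is a power of two. The automaton has $O_m(Mb)$ states and makes $O(q\sqrt m)$ steps.

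Add one round of \Att{} per step. Its answers are the pairs (current state, item read), with only the initial state allowed in the first step. A pair conflicts with the answers of the round being read that carry a different item. It also conflicts with the pairs of the preceding step that lead to a different state. The only conflict-free choice is thus the true run. Each pair of the last step determines a final state, and we give it the corresponding links.

Each round has $O_m(M^2b^2)$ symbols and answers. So there are $O_m(M^4b^4)$ links, segments and other paths outside the trees, each of length $O_m(N)$. The trees have $O_m(N\log N)$ vertices in total. This proves the size bound.
\end{proof}

\subsection{Correctness}
\begin{lemma}\label{lem:unsat}
If $\Psi$ is unsatisfiable, the value is $0$.
\end{lemma}
\begin{proof}
We describe a race strategy for \Def. She reaches $e_1$ with lag $\sigma_0=0$. Suppose that she is at $e_i$, with $i\le m$ and lag $\sigma_{i-1}$. If a data target of $H_i$ has been attacked, in this turn or earlier, she takes the side road to $g'_i$. Otherwise she walks along the lane. If a data target of $H_i$ is first attacked when she is at $v_\xi$, with $1\le\xi\le2P-2$, she goes to $v_{2\lceil\xi/2\rceil}$ and climbs to $e_{i+1}$. If this does not happen, she continues to $g_i$.

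When she climbs, let $z_i$ be the position attacked and $\varphi_i+\lambda_i$ the launch time. Then $\lambda_i=\sigma_{i-1}+\xi$, and her new lag is $\sigma_i=\sigma_{i-1}+\lceil\xi/2\rceil$. Hence $2\sigma_i\le\sigma_{i-1}+\lambda_i+1$. With $\lambda_0=z_0=0$, induction gives
\[
\sum_{l\le i}\omega_l\lambda_l>2^i(\sigma_i-1).
\]
She reaches a gate, of index $j$, with lag $\sigma_{j-1}\le mP$. For active coordinates put $y_{(i,\pm)}=Z+\lambda_i\pm z_i-\sigma_{j-1}$. These integers lie in $(0,2Z)$, and the last inequality yields $\sum\omega_\iota y_\iota>2^j(Z-1)$.

She now follows the dialogue. If $j=m+1$, she names a clause falsified by the assignment that the $y_\iota$ define, and otherwise any clause. She names the true weighted sums of the active $y_\iota$ in each row, which are below $b^q$. She names $x_\iota=y_\iota$ for active $\iota$, chooses $X$ by (V4), and confirms. Any number left undefined is $0$, and among several attacks in a group she heeds one. Her final lag is always at most $mP+2Z\le3Z$, so the lag conditions of Lemmas~\ref{lem:race}(ii) and~\ref{lem:follow} hold.

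Consider a full race. By Lemma~\ref{lem:follow}, we may assume that she sees an admissible answer in every round and that there is no conflict. Then the audit is valid, the verdict is correct, and $\sigma=\sigma_{j-1}+X$.
\begin{itemize}
\item After a challenge of $\iota$ we have $X=y_\iota$, so $(*)$ holds. For the reference group, note that the true launch time is at least $0$.
\item An objection at $g'_j$ would create a conflict, because a data target of $H_j$ is attacked.
\item After an objection at $g_j$, the absence of conflicts means that the attack in $H_j$ is on a data target. She did not climb, so its launch time $\varphi_j+\lambda$ satisfies $\lambda\ge\sigma_{j-1}+2P-1$. Hence $Z+\lambda+z\ge\sigma_{j-1}+Z+P=\sigma$, which is $(*)$.
\end{itemize}
She wins by Lemma~\ref{lem:probe}, and Lemma~\ref{lem:race}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:sat}
If $\Psi$ is satisfiable, the value is at least $1$.
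\end{lemma}
\begin{proof}
\emph{Encoding.} Fix a satisfying assignment. For $i\ge1$, let $\eta_i^\pm<B$ be the integer that assigns the chosen values to block $(i,\pm)$ and whose $m+1$ lowest bits are all ones. For $i=m,\dots,1$ define the integers
\[
z_i=\frac{\eta_i^+-\eta_i^-}2,\qquad p_i=\frac{\eta_i^++\eta_i^-}2+\sum_{l>i}p_l .
\]
Put $\sigma_i=p_1+\dots+p_i$ and $\lambda_i=\sigma_{i-1}+2p_i$, with $\sigma_0=\lambda_0=z_0=0$. Then $|z_i|<B$ and $p_i\ge1$. Since $\sum_{l\ge i}p_l<B+2\sum_{l>i}p_l$, we have $\sigma_m<2^mB$ and $2p_i\le\lambda_i<P/2$. The definitions, and induction on $2\sigma_i=\sigma_{i-1}+\lambda_i$, give
\begin{equation}\label{eq:code}
\lambda_i\pm z_i-\sigma_m=\eta_i^\pm\quad(i\ge1),\qquad\quad
\sum_{l\le i}\omega_l\lambda_l=2^i\sigma_i\quad(i\ge0).
\end{equation}

\emph{Attacks.} At time $0$, \Att{} attacks $H_{-2},H_{-1},H_0,H_{m+1},H_{m+2}$. For $1\le i\le m$ she attacks $H_i$ at time $\varphi_i+\lambda_i$. She picks the data target at position $z_i$ if the patroller is then on $v_{2p_i}$ in lane $i$, and the joker otherwise.

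At time $\theta_r$ she gives an admissible answer to the symbol of the round-$r$ branch holding the patroller. If there is no such branch, she assumes any symbol, choosing ``withdraw'' in step 7. She makes permitted choices in steps 3 and 5, specified below, and reports the true run of the automaton.

Every race that ends is full, and the launch times meet the conditions of Lemma~\ref{lem:probe}. Each attacked target $t$ is attacked by time $\delta(t)$, so~\eqref{eq:win} fails if $\sigma\ge\ell>Kw$. Assume from now on that $\sigma<\ell$.

Let $g$ be the gate named in round $1$ and $j$ its index. Let $\sigma_g$ be the lag at the last visit to $g$, which \Att{} knows at time $\theta_1$. By Lemma~\ref{lem:commit}, no attacked target is linked to the exit, and a valid audit implies $\sigma\ge\sigma_g+X$. An invalid audit gives neither a probe nor a conflict. It remains to choose steps 3 and 5 so that a valid audit gives neither $(*)$ nor a conflict.

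\emph{An earlier joker.} Suppose that the joker of some $H_i$ with $i<j$ was attacked. \Att{} names the row of $(i,+)$ and challenges this coordinate. Then $(*)$ fails and there is no conflict.

Suppose now that no such joker was attacked. Before time $\theta_1$ the patroller cannot reach round $2$, so she passed through $e_j$ on her way to $g$. If $j\ge2$, she did so after being on $v_{2p_{j-1}}$ in lane $j-1$ at time $\varphi_{j-1}+\lambda_{j-1}$. By Lemma~\ref{lem:stage}, her lag at that passage was at least $\sigma_{j-1}$. For $j=1$ this is trivial. Hence $\sigma_g\ge\sigma_{j-1}$.

For active coordinates put $y_{(i,\pm)}=Z+\lambda_i\pm z_i-\sigma_g$, and let $Y_I$ be their weighted sum in row $I$. By~\eqref{eq:code},
\begin{equation}\label{eq:sum}
\sum_IY_I=2^j(Z+\sigma_{j-1}-\sigma_g).
\end{equation}
If an active $\iota\in J$ has $x_\iota>y_\iota$, challenging it defeats $(*)$, since a valid audit has $\sigma\ge\sigma_g+x_\iota$. If some row has $S_I>Y_I$, naming that row forces such an $\iota$ in a valid audit, by (V2).

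\emph{The patroller is late: $\sigma_g>\sigma_{j-1}$.} By~\eqref{eq:sum}, $\sum_IY_I\le2^j(Z-1)$. So either (V1) fails or some row has $S_I>Y_I$.

\emph{She is on time and $j\le m$.} She passed $e_j$ with lag exactly $\sigma_{j-1}$ and followed a shortest path to $g$. \Att{} objects.

If $g=g_j$, the path is the lane, so the patroller was on $v_{2p_j}$ at time $\varphi_j+\lambda_j$. The data target was therefore attacked, and there is no conflict. Condition $(*)$ fails because $2p_j+z_j<P$ gives $Z+\lambda_j+z_j<\sigma_g+Z+P\le\sigma$.

If $g=g'_j$, she was on the side road at that time and, as $p_j\ge1$, not on $v_{2p_j}$. The joker was attacked, and there is neither a conflict nor a probe.

\emph{She is on time and $j=m+1$.} Now $\sum_IY_I=2^{m+1}Z$, and $y_{(i,\pm)}=Z+\eta_i^\pm$ for $i\ge1$. We may assume (V1) and that $S_I\le Y_I$ for all $I$. Then $Y_I-S_I<2^{m+1}$ for all $I$. \Att{} names a row $J$ containing the block of a true literal of $C$. If some $x_\iota>y_\iota$, she challenges it.

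Otherwise, (V2) gives $0\le y_\iota-x_\iota<2^{m+1}$ for every $\iota\in J$. For the coordinate of the true literal, the $m+1$ lowest bits of $y_\iota$ are ones, so $x_\iota$ and $y_\iota$ agree in all higher bits. Since $Z$ is a multiple of $B$, the values assigned by $x_\iota$ make that literal true. Thus (V3) fails.

In every case \Def{} does not win, by Lemma~\ref{lem:probe}, and Lemma~\ref{lem:race}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
The game has $K+1=m+R+6=m+O(m^{3/4})$ resources. Given a large $k$, choose $m=k-O(k^{3/4})$ so that this count is at most $k$. Reach exactly $k$ by inserting, after round $1$, rounds with one symbol and one answer.

For a large enough absolute constant $\gamma$ and all large $k$, the exponent $\alpha=2k-\gamma k^{3/4}$ satisfies $\alpha\ge2$ and $\alpha(1+4/q)<2m$. The game has the size given in Lemma~\ref{lem:size} and can be written down in time at most quadratic in that bound. By Lemmas~\ref{lem:unsat} and~\ref{lem:sat}, an $O(n^\alpha)$ algorithm would decide $\Psi$ in time
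\[
\operatorname{poly}(M)\,N^{\alpha(1+4/q)}=\operatorname{poly}(M)\,2^{(1-\epsilon)2m\nu}
\]
for some $\epsilon>0$ depending only on $k$. This contradicts SETH.
\end{proof}

\section{Conclusions and Future Research}\label{sec:end}
For fixed $k\ge2$ the game can be solved with $O(n^{2k})$ operations, and under SETH the leading constant $2$ in the exponent is optimal. For unary $k$ the game is $\mathsf{PSPACE}$-complete.

Three questions remain open. The first is whether the gap $O(k^{3/4})$ can be reduced to a constant. The second is the complexity when $k$ is written in binary, where our hardness result applies but our space bound does not. The third is whether trees or planar graphs admit a smaller exponent.

\appendix
\section{Notation Table}
\begin{center}
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\\hline
$n,\ k$ & Numbers of vertices and of attacking resources\\
$\pi(t),\ d(t),\ \delta(t)$ & Value, penetration time and offset of target $t$\\
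$K,\ w,\ 2B$ & Number of groups, bounds on savings and on segment lengths\\
$h,\ \Lambda,\ \sigma$ & Root, depth of the exits, final lag of a race\\
$R,\ \theta_r,\ 2\ell$ & Number of rounds, time of answer $r$, length of a branch\\
$m,\ \varphi_j,\ P$ & Number of stages, depth of $e_j$, leaves per tree\\
$H_j,\ \lambda_j,\ z_j$ & Group of stage $j$, relative time and position of its attack\\
$y_\iota,\ \omega_\iota$ & Integer stored in coordinate $\iota$, and its weight\\
$q,\ b$ & Digits per number, and their base\\\hline
\end{tabular}
\end{center}

\end{document}
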